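# Memory-Optimal Continual Learning: Replay and the Limits of Loss Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner keeps a bounded summary of its past tasks, such as a quadratic regularizer, a generative model, or a buffer of examples. We determine how accurate any such summary can make it. Consider a ReLU network of constant depth with $W$ finite-precision weights and $d$-bit inputs. Up to logarithmic factors, reaching excess classification error $\varepsilon$ takes $Wd/\varepsilon^2$ bits of memory, and reaching excess cross-entropy $\varepsilon$ takes $Wd/\varepsilon$ bits. Replay of random examples attains both rates. The lower bounds hold for two tasks fixed in advance, against randomized learners with unlimited data and computation whose final model has comparable size. Even with a final model of unlimited size, matching the statistical rate of joint training requires nearly as many bits as the training set. For linear models on fixed features, we also determine what Taylor approximation gains when the parameters move only a distance $D$. With $p$ parameters and $S$ bits between $p^s$ and $p^{s+1}$, the optimal excess loss is $\widetilde\Theta(D^{2s}pd/S)$, provided $S\gtrsim pd$.

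## 1 Introduction

A learner that meets its tasks one at a time must decide what to keep from each. Regularization methods keep a penalty function (Kirkpatrick et al., 2017; Ritter et al., 2018), replay methods keep examples, and expansion methods keep additional parameters.

Yin et al. (2020) showed that the common regularizers are second-order approximations of past losses. Their generalization bound contains an approximation error that does not vanish with more data. Their experiments show that a better approximation gives better accuracy at a higher cost. This leaves a basic question: *with $S$ bits of side information, used in the best possible way, how close can a learner come to joint training?*

We answer this question in their protocol. The difficulty is that a learner need not approximate the old loss at all. It only has to find one good model, and a neural network offers many ways to do so. Our contributions are the following.

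- **Replay is optimal at fixed model size.** We prove a lower bound for every model class with a simple capacity property (Theorem 1). For ReLU networks and linear classifiers it matches replay in the number of weights, the input length and the accuracy simultaneously (Corollary 1).

- **Matching joint training requires memory as large as the data.** A learner that attains the statistical rate from $n$ examples needs $\widetilde\Omega(nd)$ bits, whatever predictor it outputs (Corollary 2).

- **Taylor approximation helps by a precise amount.** For linear models on fixed features, a Taylor regularizer combined with replay of its remainder is optimal as a function of the memory and the moving distance (Theorems 2 and 3).

**Notation.** We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm. We set $\operatorname{sgn}0=0$, and $\operatorname{clip}$ is the projection onto $[-1,1]$. For $a,u\in\{0,1\}^r$, let $\chi_a(u)=(-1)^{\langle a,u\rangle}$. Mutual information $I(\cdot\,;\cdot)$ is in nats. The letters $c,C$ denote positive constants that may change from line to line.

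## 2 Related Work

**Continual learning algorithms.** Heckel (2022) analyzes sketched Jacobian regularizers and suggests that reliable regularization may need large memory. Li et al. (2025) study the trade-off between memory and risk for quadratic regularizers in linear regression. Jung et al. (2025) seek compact memories for logistic regression. The algorithm in Section 6 combines known ingredients: polynomial summaries of a likelihood (Huggins et al., 2017) and Taylor control variates (Bardenet et al., 2017). Daxberger et al. (2023) combine regularization and replay in a similar spirit.

**Memory lower bounds.** Knoblauch et al. (2020) argue that exactly optimal continual learning needs perfect memory. The closest quantitative result is by Chen et al. (2022). For a specially constructed realizable class, they show that small error on every task needs memory linear in the number of tasks. Dagan et al. (2019) prove $\Omega(d^2)$ streaming bounds for linear prediction. Brown et al. (2021, 2022) and Feldman et al. (2025) show that certain problems force memorization of examples, with bounds that weaken as more data become available. Our bound at fixed model size holds with unlimited data, applies to standard architectures, and has the optimal dependence on $\varepsilon$.

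**Sources of the proof ideas.** Splitting an example into an address and a payload comes from lower bounds for sketches, in particular Liberty et al. (2016). Such results concern summaries that estimate prescribed quantities; see Dexter et al. (2024) for the logistic loss. Approximately cancelling all but one component comes from the gap-$\ell_\infty$ problem (Bar-Yossef et al., 2004). Feldman et al. (2025) use strong data processing to bound memorization, and Barnes et al. (2020) bound the Fisher information of a short message.

## 3 Problem Formulation

There are $K$ tasks with distributions $\mathcal D_1,\dots,\mathcal D_K$ on $\{0,1\}^d\times\{\pm1\}$, fixed in advance. The learner receives $n$ independent examples from each task in turn. We allow $n=\infty$, meaning that it is told the distribution.

Within a task, computation is unlimited. Between tasks, the whole state of the learner is a string of $S$ bits. It also knows the task index and has a free random tape. After the last task it outputs a predictor $H:\{0,1\}^d\to\mathbb R$. The predictor *has $P$ bits* if, for each value of the tape, it lies in a set of at most $2^P$ functions. We allow $P=\infty$.

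We use the classification error and the cross-entropy,
$$\ell^{\rm err}(h;x,y)=\tfrac12\big(1-y\operatorname{sgn}h(x)\big),\qquad \ell^{\rm ce}(h;x,y)=\log\big(1+e^{-yh(x)}\big).$$
Let $L_k(h)=\mathbb E_{\mathcal D_k}\ell(h;x,y)$ and $F=\frac1K\sum_kL_k$. Given a finite class $\mathcal H$ of models with values in $[-1,1]$, the excess loss is
$$\mathcal E=\mathbb E\,F(H)-\min_{h\in\mathcal H}F(h).$$
The predictor $H$ need not belong to $\mathcal H$.

## 4 Replay as Loss Approximation

A random buffer approximates the past loss at all models at once. Its guarantee is standard.

**Proposition 1.** *Let $|\mathcal H|\le2^P$ with $P\ge1$, and let $S\ge d+1$. For every $K$, replay achieves*
$$\mathcal E^{\rm err}\le C\sqrt{P/n+Pd/S},\qquad \mathcal E^{\rm ce}\le C\,(P/n+Pd/S).$$
*The first predictor belongs to $\mathcal H$. The second is the average of two members of $\mathcal H$.*

We prove Proposition 1 in Appendix A. The next section shows that no other use of the memory does substantially better.

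## 5 Generalization Analysis

### 5.1 A lower bound for all learners

Put $d'=\lfloor d/2\rfloor$. We read an input as a triple $(j,u,v)$. Its last $d'$ bits form a *payload* $v\in\{\pm1\}^{d'}$. The other bits encode an *address* $(j,u)\in[m]\times\{0,1\}^r$. The following property says that a model can fit $p$ arbitrary signs on a selected set of addresses.

**Definition 1.** *The class $\mathcal H$ has $(\gamma,R)$-capacity $p$ if $p=mq$, $q$ divides $d'$, and for each $r\le R$ there are an address encoding and a scale $\lambda\in[1,2]\cdot\gamma2^{-r/2}/100$ with the following property. For every $a\in\{0,1\}^r$ there is $U\subseteq\{0,1\}^r$ with $|\mathbb E_u\chi_a(u)1_U(u)|\ge\gamma$ such that $\mathcal H$ realizes*
$$h(j,u,v)=\operatorname{clip}\big(\lambda\,1_U(u)\,\langle g_j,v_J\rangle\big)\tag{1}$$
*for every $g\in\{\pm1\}^{m\times q}$ and each of the $d'/q$ consecutive windows $J$ of $q$ coordinates. Here $u$ is uniform in the expectation.*

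*For the classification error, it suffices to realize a function that has the sign of (1) when $u\in U$, and whose sign otherwise depends only on the address.*

**Theorem 1.** *Let $\mathcal H$ have $(\gamma,R)$-capacity $p$. Suppose that $p\le P$, $p\le S\le nd$ and $2^R\ge C\gamma^{-4}S^2$. Define*
$$\rho=\min\left\{1,\ \frac{pd}{S}\cdot\max\left(\frac{p}{\min\{P,S\}},\ \sqrt{\frac{S}{nd}}\right)\right\}.$$
*For every learner with $S$ bits of memory and a $P$-bit predictor, and for each of the two losses, there are two tasks on which*
$$\mathcal E^{\rm err}\ge c\gamma^3\sqrt\rho,\qquad \mathcal E^{\rm ce}\ge c\gamma^6\rho,$$
*respectively. If $S>nd\ge p$, the same holds with $S$ replaced by $nd$.*

We prove Theorem 1 in Appendix B. The factor $pd/S$ is the rate of replay. The maximum is small only if the learner both enlarges its model and has far more data than it can store.

Each hard task contains a single class, so the theorem concerns the simplest class-incremental problem. It extends to even $K$ by repeating each task $K/2$ times, with $n$ counting all examples in the first half.

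The first task contains many weak signals, each of which one model can exploit. The second task cancels all but one of them. Exact cancellation with unlimited data would let the learner find the survivor by sparse recovery. We therefore leave a small residual in every signal, or let sampling noise play that role. The residual is too weak for a $P$-bit model to exploit, and yet it prevents a short memory from describing the survivor.

### 5.2 Neural networks

The capacity property is preserved when a class is enlarged. We therefore never need to describe the optimal network.

**Proposition 2.** *Consider a fully connected ReLU network with $L\ge1$ hidden layers of a common width at least $2$, with $W$ weights and a clipped output. Store each weight in fixed point with $B$ bits, half of them fractional. If $R+\log W\le cd$ and $B\ge C(R+\log d)$, this class has $(1/(2R),R)$-capacity $p$ for some $p\in[cW/L,W]$. For the classification error, the same holds for linear classifiers, with $W=d+1$ and $L=1$.*

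We prove Proposition 2 in Appendix C. Taking $R=\lceil C\log S\rceil$ in Theorem 1 and comparing with Proposition 1 gives the optimal rates.

**Corollary 1.** *For these classes, let $n\ge W$, $W\le S\le2^{cd}$ and $B\ge C\log S$. Among learners with $S$ bits of memory and a predictor of $2WB$ bits, the optimal worst-case excess losses on two tasks are*
$$\mathcal E^{\rm err}=\widetilde\Theta\Big(\min\Big\{1,\sqrt{\tfrac Wn+\tfrac{Wd}S}\Big\}\Big),\qquad \mathcal E^{\rm ce}=\widetilde\Theta\Big(\min\Big\{1,\tfrac Wn+\tfrac{Wd}S\Big\}\Big).$$
*Here $\widetilde\Theta$ hides factors polynomial in $L$ and $B$. For linear classifiers the statement concerns $\mathcal E^{\rm err}$.*

For example, a diagonal regularizer occupies $\widetilde O(W)$ bits, so its worst-case excess error is $\widetilde\Omega(1)$. A full Hessian leaves excess error $\widetilde\Omega(\sqrt{d/W})$, however much data is available.

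The second term in the maximum of Theorem 1 does not involve $P$. It gives the following.

**Corollary 2.** *Under the hypotheses of Theorem 1 with $P=\infty$, let $\kappa\ge1$ and $C\kappa^2\gamma^{-6}p\le n<\infty$. A learner that guarantees $\mathcal E^{\rm err}\le\kappa\sqrt{p/n}$ on every pair of tasks has $S\ge c\gamma^{12}\kappa^{-4}\,nd$.*

For general classes the logarithmic factors disappear. Take only the functions (1) with $U=\{\chi_a=1\}$ and $p\ge R+\log d$. Then $\gamma=1/2$ and $\log|\mathcal H|=O(p)$, so Theorem 1 and Proposition 1 match up to constants.

## 6 Optimization Analysis

Yin et al. (2020) identify the moving distance between tasks as a key factor in the success of regularization. We now determine its effect. As in their optimization analysis, we take $n=\infty$.

Fix a feature map $\phi:\{0,1\}^d\to\mathbb R^p$ with $d\le p$. The model is $\langle w,\phi(x)\rangle$, without clipping, for $w\in\mathcal W=[-1,1]^p$. The loss is the cross-entropy.

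**Assumption 1.** *For a constant $\kappa$, we have $\|\phi(x)\|^2\le\kappa$ and $\mathbb E_{\mathcal D_k}\phi\phi^\top\preceq(\kappa/p)\,\mathrm{Id}$ for all $k$, and $F$ is $1/(\kappa p)$-strongly convex on $\mathcal W$.*

Fix an order $s\ge1$, and let $\widehat w_k$ minimize $L_k$ on $\mathcal W$. We measure the moving distance in logits:
$$D_s(w)=\Big(\frac1K\sum_k\mathbb E_{\mathcal D_k}\langle w-\widehat w_k,\phi(x)\rangle^{2s}\Big)^{1/(2s)}.$$
Constants in this section may depend on $s$ and $\kappa$.

Our learner stores the average of the order-$s$ Taylor expansions of $L_k$ at $\widehat w_k$. It spends its remaining memory on examples, which it uses only to estimate the Taylor remainder.

**Theorem 2.** *Let $\zeta\in(0,1)$, $\Lambda=\log(KS/\zeta)\ge1$ and $S\ge C(p^s+pd)\Lambda^2$. Under Assumption 1, this learner outputs $\bar w\in\mathcal W$ such that, for every $w\in\mathcal W$,*
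$$\mathbb E F(\bar w)\le F(w)+C\Lambda^2\,D_s(w)^{2s}\,\frac{pd}S+\zeta .$$

We prove Theorem 2 in Appendix D. The next result shows that it is optimal until the next derivative tensor fits in memory.

**Theorem 3.** *There is $\kappa=\kappa(s)$ such that, whenever $C\log p\le d\le p/C$, some feature map has the following property. Let $D\in(0,1]$ and $S\le cp^{s+1}$. For every $S$-bit learner with output $\bar w\in\mathcal W$, there are two tasks satisfying Assumption 1 and a point $w\in\mathcal W$ with $D_s(w)\le D$ such that*
$$\mathbb EF(\bar w)\ge F(w)+c\,D^{2s}\min\{1,pd/S\}.$$

We prove Theorem 3 in Appendix E. When $p=O(d)$, the feature vectors themselves take $O(d)$ bits, so the result covers ordinary logistic regression. Up to logarithmic factors, the two theorems give this picture.

| Memory | Optimal excess loss | An optimal summary |
|---|---|---|
| $pd\lesssim S\lesssim p^2$ | $D^2\,pd/S$ | gradient and replay |
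| $p^2\lesssim S\lesssim p^3$ | $D^4\,pd/S$ | quadratic regularizer and replay |
| $p^s\lesssim S\lesssim p^{s+1}$, $s\ge3$ | $D^{2s}\,pd/S$ | order-$s$ expansion and replay |

In the first row, no diagonal, Kronecker or low-rank approximation of the Hessian improves the worst-case rate. For $D$ of order one, all rows reduce to the rate of replay.

## 7 Conclusions

At fixed model size, replay is a worst-case optimal use of memory up to logarithmic factors. For linear models on fixed features, Taylor approximation improves on it by a power of the moving distance, and that power is optimal.

Two limitations remain. First, the hard tasks have overlapping classes, as is usual in agnostic lower bounds, and structured data may allow smaller summaries. Second, we do not settle the case in which both the final model and the sample size are unrestricted. There our lower bound for excess error $\varepsilon$ is $\widetilde\Omega(W\sqrt d/\varepsilon)$ bits, while replay uses $\widetilde O(Wd/\varepsilon^2)$.

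## References

- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NeurIPS, 2007.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- R. Bardenet, A. Doucet, C. Holmes. On Markov chain Monte Carlo methods for tall data. JMLR, 2017.
- L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
- G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. COLT, 2022.
- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.
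- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- E. Daxberger et al. Improving continual learning by accurate gradient reconstructions of the past. TMLR, 2023.
- G. Dexter, P. Drineas, R. Khanna. The space complexity of approximating logistic loss. NeurIPS, 2024.
- V. Feldman, G. Kornowski, X. Lyu. Trade-offs in data memorization via strong data processing inequalities. COLT, 2025.
- R. Heckel. Provable continual learning via sketched Jacobian approximations. AISTATS, 2022.
- J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NeurIPS, 2017.
- Y. Jung et al. Compact memory for continual logistic regression. arXiv:2511.09167, 2025.
- J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. PNAS, 2017.
- J. Knoblauch, H. Husain, T. Diethe. Optimal continual learning has perfect memory and is NP-hard. ICML, 2020.
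- H. Li, J. Wu, V. Braverman. Memory-statistics tradeoff in continual learning with structural regularization. Preprint, 2025.
- E. Liberty, M. Mitzenmacher, J. Thaler, J. Ullman. Space lower bounds for itemset frequency sketches. PODS, 2016.
- H. Ritter, A. Botev, D. Barber. Online structured Laplace approximations for overcoming catastrophic forgetting. NeurIPS, 2018.
- D. Yin, M. Farajtabar, A. Li, N. Levine, A. Mott. Optimization and generalization of regularization-based continual learning: a loss approximation viewpoint. arXiv:2006.10974, 2020.

# Appendix

## A Proof of Proposition 1

Keep $b=\min\{n,\lfloor S/(d+1)\rfloor\}$ slots. During task $k$, independently overwrite each slot with a fresh example with probability $1/k$. The final buffer is an i.i.d. sample from $\frac1K\sum_k\mathcal D_k$.

Let $\widehat F$ be the buffer loss. Let $\widehat h$ and $h^*$ minimize $\widehat F$ and $F$ over $\mathcal H$. Hoeffding's inequality and a union bound give the first claim, with output $\widehat h$.

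For the cross-entropy we use a midpoint version of the star estimator of Audibert (2007). Let $\|\cdot\|_b$ be the $L^2$ norm on the buffer. The loss is strongly convex on $[-1,1]$, so for a constant $c_1>0$,
$$\widehat F\big(\tfrac{h+h'}2\big)\le\tfrac12\widehat F(h)+\tfrac12\widehat F(h')-c_1\|h-h'\|_b^2 .$$
Let $H$ minimize $\widehat F(f)+c_1\|f-\widehat h\|_b^2$ over $f=(\widehat h+h)/2$ with $h\in\mathcal H$. Comparing with $h=h^*$ gives
$$\widehat F(H)\le\widehat F(h^*)-\tfrac{3c_1}4\|\widehat h-h^*\|_b^2-c_1\|H-\widehat h\|_b^2\le\widehat F(h^*)-\tfrac{c_1}4\|H-h^*\|_b^2 .$$
Apply Bernstein's inequality to the loss differences and to $(f-h^*)^2$. With probability $1-e^{-z}$, each of the at most $4^P$ midpoints $f$ satisfies
$$F(f)-F(h^*)\le\widehat F(f)-\widehat F(h^*)+\tfrac{c_1}4\|f-h^*\|_b^2+C(P+z)/b .$$
Take $f=H$ and integrate over $z$. ∎

## B Proof of Theorem 1

We draw the tasks at random and bound the average excess loss, so we may fix the random tape. We use two standard facts about a standard Gaussian vector $G$ (Bakry et al., 2014, Chapter 5).

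- *Logarithmic Sobolev inequality.* For smooth $f\ge0$,
$$\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\tfrac12\,\mathbb E\big[\|\nabla f\|^2/f\big],\qquad f=f(G).\tag{2}$$
- *Strong data processing.* If $\xi$ is standard Gaussian and independent of $(G,H)$, then
$$I(\alpha G+\xi;H)\le\tfrac{\alpha^2}{1+\alpha^2}\,I(G;H)\le\alpha^2I(G;H).\tag{3}$$
This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup, applied to the law of $G$ given $H$.

**Parameters.** Let $c_0=10^{-5}$, and let $C_0$ be a sufficiently large constant. Take the least $r$ for which the number of addresses $A=m2^r$ is at least $C_0\gamma^{-4}p/\rho$. Since $1/\rho\le\max\{1,S^2/(p^2d)\}$, the hypothesis on $R$ gives $r\le R$. Put
$$\Delta^2=p/A=q/2^r,\qquad\text{so that}\qquad \gamma^4\rho/(2C_0)\le\Delta^2\le1 .$$

**Signals.** Let $Y,G\in\mathbb R^{A\times d'}$ have independent standard Gaussian entries, with rows indexed by addresses $t=(j,u)$. The Fourier coefficients
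$$Z_{j,a,i}=2^{-r/2}\sum_u\chi_a(u)\,Y_{(j,u),i}$$
are again independent standard Gaussians. For $b=(a,J)$, define the block $Z_b=(Z_{j,a,i})_{j\in[m],\,i\in J}$. There are $N=Ad'/p$ blocks of $p$ coefficients each. We write $Z_{-b}$ for the coefficients outside block $b$.

**Tasks.** Choose $b$ uniformly. The residual level $\delta\in[0,1]$ is fixed below.

- Task 1 has label $+1$. Its input $X=(t,v)$ has a uniform address $t$ and payload $v=\operatorname{sgn}(Y_t+\delta G_t+\sqrt2\,\xi)$, where $\xi$ is a fresh standard Gaussian vector.
- Task 2 has label $-1$. Its input distribution is the conditional law of $X$ given $(b,Z_{-b})$.

The first sample fits in $nd$ bits, so the last sentence of the theorem follows from the case $S=nd$.

Let $M$ be the memory after task 1. The index $b$ is independent of $(Y,G,M)$. With $X$ a fresh input from task 1, define
$$\Gamma=I(X;H\mid b,Z_{-b}),\qquad \mathcal I=\frac1N\sum_bI(Z_b;M\mid Z_{-b}).$$

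**Lemma 1.** *We have $\mathbb E\min_{\mathcal H}F^{\rm err}\le\frac12-\gamma\Delta/80$ and $\mathbb E\min_{\mathcal H}F^{\rm ce}\le\log2-5c_0\gamma^2\Delta^2$.*

**Lemma 2.** *We have $\mathbb EF^{\rm err}(H)\ge\frac12-\sqrt{\Gamma/8}$ and $\mathbb EF^{\rm ce}(H)\ge\log2-\Gamma/2$.*

**Lemma 3.** *We have $\Gamma\le(\mathcal I+\delta^2\min\{P,S\})/A$.*

**Lemma 4.** *Suppose that $M$ is a randomized $S$-bit function of $(\sqrt{\kappa_t}\,Y_t+\xi_t)_t$, where the $\kappa_t\ge0$ are fixed and the $\xi_t$ are independent standard Gaussian vectors. Then for every $\theta>0$,*
$$\frac{\mathcal I}{p}\le\frac{\theta S}{Ad'}+\frac1{2A}\sum_t\kappa_t1\{\kappa_t>\theta\}.$$

We prove the lemmas in Appendices B.1–B.4. We now show that $\Gamma\le2c_0\gamma^2\Delta^2$ for a suitable $\delta$. Write $P'=\min\{P,S\}$.

*Case 1: the maximum in $\rho$ is $p/P'$.* Then $A\ge C_0\gamma^{-4}SP'/(pd)$. Take $\delta^2=c_0\gamma^2p/P'$. The distribution of task 1 is a function of $Y+\delta G$, so Lemma 4 applies with $\kappa_t=\theta=\delta^{-2}$. It gives
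$$\frac{\mathcal I}p\le\frac S{\delta^2Ad'}\le\frac{3\gamma^2}{c_0C_0}\le c_0\gamma^2 .$$
Lemma 3 gives the claim.

*Case 2: the maximum is $\sqrt{S/(nd)}$.* Then $A\ge C_0\gamma^{-4}\sqrt{nS/d}\ge C_0\gamma^{-4}S/d$. Take $\delta=0$.

Condition on the addresses of the $n$ training examples. They are independent of $Y$, so this can only increase $\mathcal I$ on average. Suppose that address $t$ occurs $n_t$ times. The sample mean is sufficient for a Gaussian mean, so these examples can be generated from $\sqrt{n_t/2}\,Y_t+\xi_t$. Thus Lemma 4 applies with $\kappa_t=n_t/2$.

The count $n_t$ is binomial with mean $\nu=n/A$. Size biasing and the Chernoff bound give
$$\mathbb E\big[n_t1\{n_t>\theta\}\big]\le\nu\,e^{1-\theta}e^{(e-1)\nu}\le e^{3\nu-\theta}.$$
With $\theta=3\nu+\log(1/(c_0\gamma^2))$, we obtain
$$\frac{\mathcal I}p\le\frac{9\gamma^8}{C_0^2}+\frac{3\gamma^4}{C_0}\log\frac1{c_0\gamma^2}+c_0\gamma^2\le2c_0\gamma^2 .$$
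Lemma 3 again gives the claim.

By Lemmas 1 and 2, the average excess error is at least $c\gamma\Delta$, and the average excess cross-entropy is at least $4c_0\gamma^2\Delta^2$. Since $\Delta^2\ge c\gamma^4\rho$, each stated bound holds for some fixed pair of tasks. ∎

### B.1 Proof of Lemma 1

For $b=(a,J)$, let $U$ be the set in Definition 1, and let $\varsigma$ be the sign of $\mathbb E_u\chi_a1_U$. Take the model (1) with $g=\varsigma\operatorname{sgn}Z_b$. Put $T=\langle g_j,v_J\rangle/\sqrt q$.

Fix an address and average over $Y$, $G$ and the example. Under task 2, $g$ is independent of $v$, so the $q$ products $g_{j,i}v_i$ are independent uniform signs. Under task 1 they are independent signs with mean $\varsigma\chi_a(u)\beta$, where the Gaussian sign correlation formula gives
$$\beta=\frac2\pi\arcsin\frac{2^{-r/2}}{\sqrt{3+\delta^2}},\qquad \frac\Delta\pi\le\beta\sqrt q\le\frac1{\sqrt3}.$$

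Let $\mathbb E_\beta$ denote expectation under independent signs of mean $\beta$. Let $\psi$ be odd with $z\psi(z)\ge\max\{0,|z|-\frac14\}$. Hölder's inequality and $\mathbb E_0T^4\le3$ give $\mathbb E_0|T|\ge1/\sqrt3$. Hence
$$\mathbb E_\beta\psi(T)=(1-\beta^2)^{q/2}\,\mathbb E_0\big[\psi(T)\sinh(\sqrt q\,T\operatorname{artanh}\beta)\big]\ge\tfrac12\beta\sqrt q\;\mathbb E_0[T\psi(T)]\ge\frac\Delta{20}.$$
The left side is odd in $\beta$. So $1_U(u)\psi(T)$ has mean at least $\gamma\Delta/20$ under task 1, and mean zero under task 2.

For the error, take $\psi=\operatorname{sgn}$ and use
$$F^{\rm err}(h)=\tfrac12-\tfrac14\big(\mathbb E_{\mathcal D_1}\operatorname{sgn}h-\mathbb E_{\mathcal D_2}\operatorname{sgn}h\big).$$
Signs outside $U$ that depend only on the address cancel, since both tasks have uniform addresses.

For the cross-entropy, put $\tau=\lambda\sqrt q\in[\gamma\Delta/100,\gamma\Delta/50]$ and $\psi(z)=\operatorname{clip}(\tau z)/\tau$. We have $\log(1+e^{-z})\le\log2-z/2+z^2/8$, and $\mathbb ET^2\le2$ under both tasks. Therefore
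$$\mathbb EF^{\rm ce}(h)\le\log2-\tau\gamma\Delta/80+\tau^2/4\le\log2-5c_0\gamma^2\Delta^2.\qquad∎$$

### B.2 Proof of Lemma 2

Let $\mu_1$ be the law of $X$ given $(H,b,Z_{-b})$, and let $\mu_2$ be the input law of task 2. By the definition of task 2, $\Gamma=\mathbb E\,\mathrm{KL}(\mu_1\|\mu_2)$. Given $(H,b,Z_{-b})$, the expected value of $F(H)$ is the loss of $H$ on the balanced problem with class laws $\mu_1$ and $\mu_2$.

The Bayes error of this problem is $\frac12-\frac12\mathrm{TV}(\mu_1,\mu_2)$. Pinsker's and Jensen's inequalities give the first bound. The Bayes cross-entropy is
$$\log2-\min_\mu\tfrac12\big(\mathrm{KL}(\mu_1\|\mu)+\mathrm{KL}(\mu_2\|\mu)\big).$$
Taking $\mu=\mu_2$ gives the second bound. ∎

### B.3 Proof of Lemma 3

Fix $b$. The address $t=(j,u)$ of $X$ is independent of $(H,Y,G)$, so we fix it and average at the end. Write $\sqrt2\,\xi=\xi'+\xi''$ with independent standard Gaussians, and set
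$$V_1=2^{-r/2}\chi_a(u)Z_{b,j}+\xi',\qquad V_2=\delta G_t+\xi''.$$
Here $Z_{b,j}$ is row $j$ of the block, padded with zeros outside $J$. Given $Z_{-b}$, the payload is a function of $V_1+V_2$.

The vector $V_2$ is independent of $(Y,\xi')$, and $\xi'$ is independent of all other variables. The chain rule and (3) therefore give
$$
\begin{aligned}
I(V_1,V_2;H\mid Z_{-b})&\le I(V_1;H\mid Z_{-b})+I(V_2;H\mid Y)\\
&\le2^{-r}I(Z_{b,j};H\mid Z_{-b})+\delta^2I(G_t;H\mid Y).
\end{aligned}
$$
The rows of $Z_b$ are independent, as are the rows of $G$. So the average over $t$ is at most
$$\big(I(Z_b;H\mid Z_{-b})+\delta^2I(G;H\mid Y)\big)/A .$$
Task 2 is determined by $(b,Z_{-b})$. Given these, $H$ depends on $(Z_b,G)$ only through $M$. Hence $I(Z_b;H\mid Z_{-b})\le I(Z_b;M\mid Z_{-b})$ and $I(G;H\mid Y)\le\min\{P,S\}$. Average over $b$. ∎

### B.4 Proof of Lemma 4

For each memory value $z$, let $f_z(Y)=\Pr(M=z\mid Y)$. This is a Gaussian convolution and hence smooth. Apply (2) in the variables $Z_b$, average over $Z_{-b}$, and sum over $z$. This gives
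$$I(Z_b;M\mid Z_{-b})\le\tfrac12\,\mathbb E\|\nabla_{Z_b}\log f_M(Y)\|^2 .$$
Gaussian integration by parts gives $\nabla_{Y_t}\log f_M=\sqrt{\kappa_t}\,\bar\xi_t$, where $\bar\xi=\mathbb E[\xi\mid M,Y]$. The blocks partition an orthonormal system of coordinates, so
$$N\mathcal I\le\tfrac12\sum_t\kappa_t\,\mathbb E\|\bar\xi_t\|^2 .$$

Given $(M,Y)$, the law of $\xi$ has density at most $1/f_M(Y)$ relative to the standard Gaussian. By Jensen's inequality,
$$e^{\|\bar\xi\|^2}\le\mathbb E\big[e^{\langle\bar\xi,\xi\rangle}\mid M,Y\big]\le e^{\|\bar\xi\|^2/2}/f_M(Y).$$
Thus $\mathbb E\|\bar\xi\|^2\le2\,\mathbb E\log(1/f_M(Y))\le2S$. Use this for the rows with $\kappa_t\le\theta$, and use $\mathbb E\|\bar\xi_t\|^2\le d'$ for the others. Dividing by $Np=Ad'$ completes the proof. ∎

## C Proof of Proposition 2

Let $a$ have Hamming weight $k$. If $k=0$, take $z=0$. Otherwise take $z=1+\lfloor(k-1)/2\rfloor$. Put $U=\{u:\langle a,u\rangle\ge z\}$. For $k=0$ the correlation $\mathbb E_u\chi_a1_U$ equals $1$. For $k\ge1$,
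$$|\mathbb E_u\chi_a1_U|=2^{-k}\Big|\sum_{i\ge z}(-1)^i\binom ki\Big|=2^{-k}\binom{k-1}{z-1}\ge\frac1{2k}\ge\frac1{2R}.$$
Encode group indices in binary. The Hamming distance $\operatorname{dist}_j(x)$ from the encoded group to a fixed $j$ is affine in $x$. Let $\omega$ be the width.

**One hidden layer.** Take $m=\lfloor\omega/2\rfloor$ and $q=d'$. The affine function
$$\sigma_j(x)=\langle a,u\rangle-z+\tfrac12-(r+1)\operatorname{dist}_j(x)$$
is at least $1/2$ if the group is $j$ and $u\in U$. Otherwise it is at most $-1/2$. Since $|\langle g_j,v\rangle|\le d$, the sum
$$\sum_j\Big(\operatorname{ReLU}\big(2d\sigma_j(x)+\langle g_j,v\rangle\big)-\operatorname{ReLU}\big(2d\sigma_j(x)\big)\Big)$$
equals $1_U(u)\langle g_j,v\rangle$ on group $j$. This gives capacity at least $c\omega d$.

**Two hidden layers.** Suppose $\omega\ge5$. Take $q=1$, $J=\{i\}$, and groups $j=(j_1,j_2)\in[m']^2$ with $m'=\lfloor(\omega-3)/2\rfloor$.

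The first layer computes the indicators $e_{j_1}$ and $e'_{j_2}$ of the two halves of the group, each of the form $\operatorname{ReLU}(1-\operatorname{dist})$. It also copies payload bit $i$, and it uses two units whose difference is $1_U$. For each $j_1$ and each sign $\varsigma$, the second layer computes
$$\operatorname{ReLU}\Big(e_{j_1}+1_U+1\{v_i=\varsigma\}+\sum_{j_2:\,g_{(j_1,j_2)}=\varsigma}e'_{j_2}-3\Big).$$
One more unit copies $1_U$. Twice the sum of the displayed units, minus $1_U$, equals $1_U\,g_jv_i$. This gives capacity at least $c\omega^2$.

Further layers copy their nonnegative inputs. The larger of the available capacities is at least $cW/L$. All weights are integers of size polynomial in $d$, apart from the output scale $\lambda$, which we take to be a power of two. They therefore fit in $B$ bits.

**Linear classifiers.** Take $m=1$ and $q=d'$. Let $U=\{\langle a,u\rangle=z\}$ for the most likely value $z$. The character $\chi_a$ is constant on $U$, and $\Pr(U)\ge1/(r+1)\ge1/(2R)$. The function $\langle g,v\rangle+d(\langle a,u\rangle-z)$ has the required signs. ∎

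## D Proof of Theorem 2

Keep $b=\lfloor cS/(d\Lambda)\rfloor$ independent examples as in Appendix A. With an example $z=(x,y)$ from task $k$, store its logit $t_z=\langle\widehat w_k,\phi(x)\rangle$.

Let $r_z(t)$ be the remainder of the order-$s$ expansion of $\log(1+e^{-yt})$ at $t_z$. Let $T$ be the stored polynomial. Then $F(w)=T(w)+\mathbb E\,r_z(\langle w,\phi\rangle)$, so
$$g(w)=\nabla T(w)+r_z'(\langle w,\phi\rangle)\,\phi$$
is an unbiased estimate of $\nabla F(w)$.

Put $s'=\max\{s-2,0\}$. All derivatives of the loss are bounded, and logits on $\mathcal W$ are $O(\sqrt p)$. Hence $|r_z'(t)|\le C|t-t_z|^s$, and $|r_z''(t)|\le Cp^{s'/2}$ on this range. Fix the comparison point $w$. For $w'\in\mathcal W$, the error $e=g(w')-\nabla F(w')$ satisfies
$$\mathbb E\|e\|^2\le CD_s(w)^{2s}+Cp^{s'-1}\|w'-w\|^2.\tag{4}$$

Let $\mu=1/(\kappa p)$ and $\eta=4\Lambda/(\mu b)$. The hypothesis on $S$ and $d\le p$ give $\eta\le cp^{-s'}$, with $c$ as small as we wish. Starting from $w_0=0$, make one pass of projected stochastic gradient descent over the buffer with step size $\eta$. For a step from $w'$ to $w^+$, we have
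$$\langle g,w^+-w\rangle\le\frac{\|w'-w\|^2-\|w^+-w\|^2-\|w^+-w'\|^2}{2\eta},$$
$$-\langle e,w^+-w'\rangle\le\eta\|e\|^2+\frac{\|w^+-w'\|^2}{4\eta}.$$
The function $F$ is $\mu$-strongly convex and $1/(2\eta)$-smooth. Combining these facts gives, conditionally on $w'$,
$$\mathbb EF(w^+)-F(w)\le\frac{(1-\eta\mu)\|w'-w\|^2-\mathbb E\|w^+-w\|^2}{2\eta}+\eta\,\mathbb E\|e\|^2 .$$
Write $a_i=\mathbb E\|w_i-w\|^2$ and $\lambda=1-\eta\mu/2$. By (4),
$$\mathbb EF(w_{i+1})-F(w)\le\frac{\lambda a_i-a_{i+1}}{2\eta}+C\eta D_s(w)^{2s}.$$
Let $\bar w$ be the average of $w_1,\dots,w_b$ with weights proportional to $\lambda^{b-i}$. The first terms telescope to at most $\lambda^ba_0/(2\eta)\le\zeta/2$. Also $\eta\le C\Lambda^2pd/S$.

It remains to account for precision. The polynomial has at most $(p+1)^s$ coefficients, each of size $p^{O(s)}$. Round these after each task, and round the logits $t_z$, to $O(\Lambda)$ bits. This changes $g$ by at most $c\zeta/p$ uniformly on $\mathcal W$, which adds at most $\zeta/2$ to the bound. The polynomial and the buffer together fit in $S$ bits. ∎

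## E Proof of Theorem 3

Choose a power of two $q\in(d/4,d/2]$. Let $m$ be the largest power of two with $(s+2)mq\le p$, and put $Q=mq=2^h$. Then $Q\ge cp$.

Let $2^r$ be the least power of two that is at least $\max\{q,C_1S/Q\}$, for a large constant $C_1$. Since $S\le cp^{s+1}$, we have $r\le hs$. Put
$$\Delta^2=q/2^r\ge c\min\{1,pd/S\}.$$
Let $f$ be the sigmoid. Fix $t_0\in[1/4,1/2]$ with $f^{(s)}(t_0)\ne0$, and set $\tau=c_1D$ for a small constant $c_1$.

**Task 1.** Draw independent uniform payloads $V_{j,u}\in\{\pm1\}^q$ for $j\in[m]$ and $u\in\{0,1\}^r$. To generate an example, choose uniformly a group $j$, indices $i_0,\dots,i_s\in\{0,1\}^h$, and signs $\sigma_1,\dots,\sigma_s$. Let $u$ be the first $r$ bits of $(i_1,\dots,i_s)$. The feature vector is
$$\Big(e_{i_0},\ \sigma_1e_{i_1},\ \dots,\ \sigma_se_{i_s},\ \sigma_1\cdots\sigma_s\;e_j\otimes V_{j,u}/\sqrt q\Big),$$
padded with zeros to length $p$. The label is $+1$ with probability $f(t_0)$. Thus $\widehat w_1=(t_0\mathbf 1,0,\dots,0)$ minimizes $L_1$.

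All vectors of this form, and all standard basis vectors of $\mathbb R^p$, can be encoded in $d$ bits. This defines $\phi$ independently of $V$.

Draw $a\in\{0,1\}^r$ uniformly. Pad it with zeros and split it into $a_1,\dots,a_s\in\{0,1\}^h$. Set
$$w^a=(t_0\mathbf 1,\ \tau\chi_{a_1},\dots,\tau\chi_{a_s},\ 0).$$
Averaging over the signs shows that the payload part of $\nabla L_1(w^a)$ is
$$G_a=\frac{\alpha\,\widehat V_a}{m\sqrt{q2^r}},\qquad \widehat V_a=2^{-r/2}\sum_u\chi_a(u)V_{\cdot,u}\in\mathbb R^Q,$$
where
$$\alpha=\mathbb E\Big[\sigma_1\cdots\sigma_s\,f\Big(t_0+\tau\sum_l\sigma_l\Big)\Big].$$
By the mean value theorem for finite differences, $\alpha=\tau^sf^{(s)}(t')$ for some $|t'-t_0|\le s\tau$. Hence $c\tau^s\le|\alpha|\le C\tau^s$. The other coordinates of $\nabla L_1(w^a)$ are $O(\tau/p)$ and do not depend on $V$.

**Task 2.** The feature vector is $e_i$, with $i$ uniform in $[p]$. The label is $+1$ with probability $1/2$ on payload coordinates, and with probability $f(w^a_i)+p\,\partial_iL_1(w^a)$ on the others. For small $c_1$ these are valid probabilities.

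This task depends only on $a$. It gives $\nabla F(w^a)=G_a/2$ and $\|\widehat w_2-w^a\|_\infty\le C\tau$. It also makes $F$ strongly convex on $\mathcal W$ with parameter $c/p$.

**A good model.** Put $w^\circ=w^a-c_2|\alpha|\Delta\operatorname{sgn}G_a$ for a small constant $c_2$. Each of the following events has probability at least $0.9$.

1. *Assumption 1 holds.* A $2^r\times q$ matrix of random signs with $2^r\ge q$ has operator norm at most $C2^{r/2}$ except with probability $e^{-q}$. Take a union bound over the $m$ groups. Each of the $s+2$ diagonal blocks of the second-moment matrix of task 1 then has norm $O(1/p)$, and so does the whole matrix.

2. *We have $\|\widehat V_a\|_1\ge Q/2$.* The coordinates are independent, with second moment $1$ and absolute mean at least $1/\sqrt3$. Apply Chebyshev's inequality.

3. *We have $D_s(w^\circ)\le D$.* The inner product $\langle\operatorname{sgn}\widehat V_{a,j},V_{j,u}\rangle$ is a sum of $q$ independent bounded terms, each with mean at most $2^{-r/2}\le q^{-1/2}$ in absolute value. Its $2s$-th moment is $O(q^s)$. Thus $\mathbb E\,D_s(w^\circ)^{2s}\le(C\tau)^{2s}$, and Markov's inequality applies.

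Let $\mathcal G$ be their intersection. On $\mathcal G$, the function $F$ is $C/p$-smooth and $\|G_a\|_1\ge|\alpha|\Delta/2$. Therefore
$$F(w^a)-F(w^\circ)\ge c_3\,\alpha^2\Delta^2,\tag{5}$$
where $c_3>0$ does not depend on $C_1$.

**The learner.** Fix the random tape. The output $\bar w$ is determined by $a$ and the memory $M$, which is a function of $V$. Let $z_a(M)$ be the payload part of the unit vector in direction $\bar w-w^a$, or zero if $\bar w=w^a$. Strong convexity gives
$$\big(F(w^a)-F(\bar w)\big)_+\le Cp\,\langle G_a,z_a(M)\rangle^2\le C\alpha^2\Delta^2\,\langle\widehat V_a,z_a(M)\rangle^2/Q .$$

For a fixed memory value, the vectors $2^{-r/2}\chi_a\otimes z_a$ are orthogonal and have norm at most one. So $\sum_a\langle\widehat V_a,z_a\rangle^2\le\|\Pi V\|^2$ for an orthogonal projection $\Pi$ of rank at most $2^r$. With $\xi$ standard Gaussian,
$$\mathbb E\,e^{\|\Pi V\|^2/4}=\mathbb E\,e^{\langle\Pi\xi,V\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi\xi\|^2/4}\le2^{2^r/2}.$$
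Taking the maximum over the $2^S$ memory values gives $\mathbb E\sum_a\langle\widehat V_a,z_a(M)\rangle^2\le3(S+2^r)$. Averaging over $a$,
$$\mathbb E\big(F(w^a)-F(\bar w)\big)_+\le C\alpha^2\Delta^2\Big(\frac S{2^rQ}+\frac1Q\Big)\le\frac{c_3}4\,\alpha^2\Delta^2,$$
because $C_1$ and $Q$ are large.

Together with (5) and $\Pr(\mathcal G)\ge0.7$, this gives
$$\mathbb E\big[(F(\bar w)-F(w^\circ))1_{\mathcal G}\big]\ge c\,\alpha^2\Delta^2\ge c\,D^{2s}\min\{1,pd/S\}.$$
The bound holds for every value of the tape, and $\mathcal G$ depends only on $(V,a)$. Some fixed $(V,a)\in\mathcal G$ therefore proves the theorem with $w=w^\circ$. ∎
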